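\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SignSGD Is Communication-Optimal:\\ The Price of Parallel Speedup in Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-parallel training spends communication in order to save time. Many compression schemes try to improve this exchange, but for nonconvex training its limits have been understood only for restricted algorithms and compressors. In this paper, we determine the exchange rate for arbitrary protocols, up to absolute constants. Consider a smooth nonconvex problem in high dimension $N$ that takes $K$ iterations with exact gradients, and let all workers sample from the same distribution. We prove that finishing $s$ times faster than one worker requires $\Omega(sNK)$ bits from the workers to the server, and $\Omega(sNK)$ bits back, once $s$ exceeds a constant. Each bound holds even when the opposite direction is free. SignSGD with majority voting (signSGD-MV) attains both, also when any fixed fraction of workers below one half suffers a sign flip attack. Thus no combination of sparsification, sketching, error feedback and local steps beats it by more than a constant factor in the worst case. We also obtain the optimal training time for every uplink and downlink bandwidth, with no logarithmic gap.
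\end{abstract}

\section{Introduction}

When all workers draw their data from one distribution, a single worker can train the model without sending anything. The only purpose of communication is then to finish sooner. For large models, however, exchanging gradients can take longer than computing them. The basic question is how many bits a given speedup costs.

Upper bounds on this cost come from quantization \citep{qsgd}, sparsification with error feedback \citep{stich18}, sketching \citep{fetch} and local updates \citep{stich19}. One of the simplest methods is signSGD with majority voting (signSGD-MV), which sends one bit per coordinate in each direction \citep{bernstein18}. Voting also protects against faulty workers \citep{bernstein19}. \citet{park24} interpreted the vote as the decoding of a message sent over parallel noisy channels, and they proposed a decoder with learned weights, signSGD-FD, to resist sign flip attacks.

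In the language of coding theory, these results are achievability theorems that lack a converse. They leave open whether a different encoder, or a different optimizer, could reach the same speedup with a vanishing number of bits per coordinate. A converse has to cover workers that remember all their samples, query wherever they like, and compress jointly across iterations.

\subsection{Contribution}

We prove such a converse. Let $K$ be the iteration complexity with exact gradients, and let $S$ be the batch size that brings the noise down to the target accuracy. One worker then needs time of order $K(1+S)$.

\begin{itemize}
\item Our main result is a lower bound for all randomized interactive protocols (Theorem~\ref{thm:lower}). If a protocol finishes in time $T<cKS$, its total uplink and downlink traffic satisfy
\[
T\cdot\min\{B_\up,B_\dn\}\ \ge\ c\,NK^2S .
\]
This holds for additive isotropic Gaussian noise, as soon as the dimension $N$ exceeds $K$ by a logarithmic factor.

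\item SignSGD-MV meets this bound along the whole trade-off, so a speedup of $s$ costs $\Theta(sNK)$ bits (Corollary~\ref{cor:price}). It stays optimal under the attacks considered by \citet{park24}, for any fixed compromised fraction below one half.

\item If each of $M$ workers can upload $\beta_\up$ bits and download $\beta_\dn$ bits per gradient evaluation, the optimal training time is
\[
\Theta\left(K+K\min\left\{S,\ \frac SM+\frac{N}{\beta_\dn}+\sqrt{\frac{NS}{M\beta_\up}}\right\}\right)
\]
(Corollary~\ref{cor:time}). Both characterizations extend to the standard Euclidean setting with noise of bounded variance (Theorem~\ref{thm:euclid}).
\end{itemize}

\subsection{Related Works}

\noindent{\bf Lower bounds for compressed optimization:} \citet{huang22} bound the convergence of restricted algorithms against a worst-case compressor. The works closest to ours study training time. \citet{shadow} analyze a limited uplink, and the square-root term above already appears in the running time of their Shadowheart SGD. \citet{tyurin25} shows that a limited downlink caps the gain from parallelism, up to polylogarithmic factors, even with identically distributed data. \citet{tyurin26} treats general networks. In these lower bounds, messages are produced by a prescribed kind of sparsifier, so they do not apply to other encodings. We count bits and restrict neither the encoder nor the optimizer.

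\smallskip
\noindent{\bf Oracle and round complexity:} Chains of hidden directions give the bounds $\Omega(K)$ and $\Omega(KS)$ for one worker \citep{carmon20,arjevani23}. They also bound the number of communication rounds \citep{woodworth21,patel22}, but not the length of the messages. We borrow the idea of a chain and build a different one, in which every link takes $\Omega(N)$ bits to describe.

\smallskip
\noindent{\bf Information-theoretic bounds:} The bit lower bounds of \citet{tl87} and \citet{ka21} concern workers with different objectives. Bounds of that kind vanish in our setting, where zero bits suffice if time is unlimited. For identically distributed data, tight bounds are known for estimating one mean \citep{zhang13,braverman16,barnes20}, and reductions to estimation give bounds for convex problems \citep{acharya21,kim26}. One estimation problem accounts for order $sN$ bits. We show that one smooth objective can force this cost to be paid $\Omega(K)$ times. Our uplink argument adapts the Fisher information method of \citet{barnes20} to adaptive queries and to estimates that are never transmitted.

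\section{Preliminaries}

This section recalls signSGD-MV and the attack model, and then defines the protocols with which we compare it. We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{SignSGD-MV}\label{sub:mv}

A server and $M$ workers minimize $f:\R^N\to\R$, starting from $x^1=0$. A worker that queries a point $x$ receives $\nabla f(x)+\xi$. The noise $\xi$ is drawn afresh for each query, from a law that may depend on $x$ but not on the worker.

In iteration $t$ of signSGD-MV, worker $m$ averages $n$ answers at $x^t$ into a vector $g_m^t$. Coordinate $i$ has a fixed set $\mathcal V_i$ of $V$ voters, each of which reports $Y_{m,i}^t=\sign(g_{m,i}^t)$, with $\sign(0)=1$. The server returns the majority, and the workers update
\begin{equation}\label{eq:mv}
x_i^{t+1}=x_i^t-\delta\cdot\sign\Big(\sum_{m\in\mathcal V_i}Y_{m,i}^t\Big).
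\end{equation}
The output is drawn uniformly from $x^1,\dots,x^R$. In the usual algorithm, the same $V$ workers vote on all coordinates, and $RVN$ bits travel in each direction.

\subsection{Adversarial Attacks}\label{sub:att}

In the stochastic sign flip attack of \citet{park24}, each sign sent by a worker in a fixed set $\mathcal L$ is inverted independently with probability $r$. The case $r=1$ is the sign inversion attack. We define the \emph{margin}
\[
\gamma=\min_i\big(1-2r|\mathcal L\cap\mathcal V_i|/V\big).
\]
It equals $1$ without an attack, and $1-2r|\mathcal L|/M$ when everybody votes. Our lower bound assumes that all workers are honest, so it also limits every defense.

\subsection{General Communication Protocols}\label{sub:model}

A \emph{protocol} runs for $T$ \emph{steps}. In a step, each worker makes one query, after which the parties communicate for an arbitrary finite number of slots. In a slot, every worker offers a bit to the server and the server offers a bit to every worker. Each party chooses which of the incoming offers to read, and only the bits that are read are charged. This is the usual convention that silence carries no information.

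All choices of a party are measurable functions of its \emph{view}, which consists of an unlimited shared random seed, its own oracle answers and the bits it has read. Memory and local computation are free. The output may depend on all the views, although in our upper bounds one worker holds it.

We write $B_\up$ for the number of bits read by the server and $B_\dn$ for the number read by all workers together, both maximized over executions. The protocol has \emph{bandwidths} $\beta_\up,\beta_\dn\in\{1,2,\dots\}$ if, in each step, the server reads at most $\beta_\up$ bits from each worker and each worker reads at most $\beta_\dn$ bits. The model includes variable-length codes and adaptive selection of workers. A decentralized or all-reduce scheme with a fixed schedule is included by routing its bits through the server.

\section{An Objective That Must Be Decoded in Stages}\label{sec:hard}

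We now construct a family of functions on which optimization contains a long sequence of decoding problems.

\subsection{Construction}

The variable is $z=(w,w',x_1,\dots,x_k)$, with two \emph{registers} $w,w'\in\R^d$ and $k$ small blocks $x_j\in\R^p$. Stage $j$ has three secrets: two \emph{keys} $u_j,u_j'\in\R^d$ and a \emph{marker} $v_j\in\R^p$.

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$ that is nonincreasing in the radius, equals $1$ for radius at most $1/8$, and equals $0$ for radius at least $1/4$. We use the same profile in every dimension. Let $\psi$ be smooth and nondecreasing, with $\psi=-1$ on $[0,1/16]$, $\psi=0$ on $[1/2,\infty)$ and $\psi'\ge1$ on $[1/8,1/4]$. Put
\[
h(y)=\sqrt{1+\|y\|^2},\qquad g(y,u)=h(y-u)-h(y)-2 .
\]
Adding $g(y,u)$ to $h(y)$ moves the minimizer from $0$ to $u$. Define
\begin{align*}
y_j&=\chi(x_j-v_j),\qquad \phi_j=\chi\big((1-y_1,\dots,1-y_{j-1},y_j)\big),\\
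Q_j&=g(w,u_j)+\chi(w-u_j)\big[g(w',u_j')+\chi(w'-u_j')\,g(x_j,v_j)\big].
\end{align*}
Thus $\phi_j$ is a smooth indicator that $j$ is the first block away from its marker. For a large absolute constant $A$, the objective is
\begin{equation}\label{eq:F}
F(z)=h(w)+h(w')+\sum_{j=1}^k\big[h(x_j)+A\psi(\|x_j-v_j\|)\big]+\sum_{j=1}^k\phi_jQ_j .
\end{equation}

\begin{lemma}[Properties of the objective]\label{lem:F}
There are absolute constants $A$ and $\ell$ such that, whenever all secrets have norm at most $2$,
\begin{enumerate}
\item[(i)] $\|\nabla^2F\|\le\ell$ everywhere, and $F(0)-\inf F\le(A+12)k$;
\item[(ii)] $\|\nabla F(z)\|\ge1/10$ at every $z$ with $\|x_k-v_k\|>1/2$.
\end{enumerate}
\end{lemma}

\subsection{Remarks}

\noindent{\bf Reusing the coordinates:} In the standard rotated chain, queries have norm about $\sqrt k$. A correlation of order $1/\sqrt k$ with a hidden direction then exposes the next one, and about $N/k$ bits achieve that correlation. Giving each link its own block of coordinates has the same defect. In \eqref{eq:F}, all stages share registers of dimension $d=\Theta(N)$, and every key must be found to constant accuracy. The markers record the progress, so that the registers can be overwritten.

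\smallskip
\noindent{\bf The role of the two keys:} In stage $j$, the gradient first points toward $u_j$. It reveals $u_j'$ only near $u_j$, and $v_j$ only near both keys. At speedup $s$, a typical stage lasts about $S/s$ steps, so one worker observes a key at a signal-to-noise ratio of about $1/s$ per coordinate. An uploaded bit then carries $O(1/s)$ bits about the key, which forces $\Omega(sN)$ uplink bits. Moreover, $\Omega(s)$ workers must observe $u_j'$, and each of them must first download $\Omega(N)$ bits to locate $u_j$. Appendices~\ref{app:dec} and~\ref{app:lower} make this outline rigorous.

\section{Convergence Analysis}

We state the lower bound first and the matching guarantees afterwards. All proofs are in the appendices.

\subsection{Assumptions}

We work in the setting in which \citet{bernstein18} analyzed majority voting.

\begin{assumption}[Initial gap]\label{ass:1}
$f(0)-\inf f\le\Delta$.
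\end{assumption}

\begin{assumption}[Coordinate-wise smoothness]\label{ass:2}
There are $L_i\ge0$ with $\sum_iL_i\le\Lambda$ such that $|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\frac12\sum_iL_i(y_i-x_i)^2$ for all $x,y$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:3}
At every point, the $i$th coordinate of the noise is symmetric and unimodal about zero with variance at most $\sigma_i^2$, where $\sum_i\sigma_i\le\sigma$.
\end{assumption}

A protocol \emph{solves the problem} if, on every such instance, its output satisfies $\|\nabla f(\hat x)\|_1\le\varepsilon$ with probability at least $1/2$. We set
\[
K=\frac{\Lambda\Delta}{\varepsilon^2},\qquad S=\frac{\sigma^2}{\varepsilon^2}>0 .
\]
The lower bounds concern the high-dimensional regime
\begin{equation}\label{eq:dim}
K\ge C_0,\qquad N\ge C_0K\ln\big(MK(1+S)\big),
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

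\subsection{Lower Bound without Attacks}

\begin{theorem}[Universal lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Under \eqref{eq:dim}, every protocol that solves the problem has $T\ge cK$. If $T<cKS$, then also
\begin{equation}\label{eq:main}
T\ge\frac{cKS}{M},\qquad B_\up\ge\frac{cNK^2S}{T},\qquad B_\dn\ge\frac{cNK^2S}{T},\qquad \beta_\dn\ge\frac{cNK}{T}.
\end{equation}
This remains true if the protocol only has to handle $L_i=\Lambda/N$ and noise $\mathcal N(0,(\sigma/N)^2I)$.
\end{theorem}

The theorem shows a threshold. Time of order $K(1+S)$ is achievable with no communication, but beating it by a large constant factor already takes $\Omega(NK)$ bits. Beyond that point, the traffic grows in proportion to the speedup. The bit bounds do not involve $M$, so spreading the messages over more workers saves nothing.

\subsection{Matching Upper Bounds under Attacks}

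The next statement adapts the analysis of \citet{bernstein18,bernstein19} to the attack of Section~\ref{sub:att}. We include it to show that Theorem~\ref{thm:lower} is tight.

\begin{theorem}[Convergence of signSGD-MV]\label{thm:mv}
Suppose that $\gamma\sqrt V\ge4$, and let $\delta=\sqrt{2\Delta/(\Lambda R)}$. Under Assumptions~\ref{ass:1}--\ref{ass:3},
\[
\frac1R\sum_{t=1}^R\E\|\nabla f(x^t)\|_1\le\sqrt{\frac{8\Lambda\Delta}{R}}+\frac{24\,\sigma}{\gamma\sqrt{Vn}} .
\]
The bound still holds if an omniscient adversary changes up to $\sqrt V/2$ further votes on each coordinate in each iteration.
\end{theorem}

\begin{corollary}[The price of speedup]\label{cor:price}
Assume \eqref{eq:dim} and $C\le s\le c\min\{M,S\}$. Among protocols that solve the problem in at most $KS/s$ steps, the least $B_\up$ and the least $B_\dn$ are both $\Theta(sNK)$. SignSGD-MV with $\Theta(s)$ workers attains the two simultaneously. Under an attack with margin $\gamma>0$, and for $16/\gamma^2\le M\le S$, signSGD-MV with all $M$ workers takes $O(KS/(\gamma^2M))$ steps and $O(MNK)$ bits.
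\end{corollary}

A linear speedup therefore requires, on average, a constant number of bits per coordinate, per worker and per iteration, in each direction. The corollary also limits what a defense can gain against sign flips. In the worst case, learned weights or any other mechanism can shorten the training time of the plain vote by a factor of at most $O(\gamma^{-2})$.

\begin{corollary}[Optimal training time]\label{cor:time}
Assume \eqref{eq:dim}. The least number of steps in which a protocol with bandwidths $\beta_\up,\beta_\dn$ solves the problem is
\[
\Theta\big(K(1+\min\{S,\tau\})\big),\qquad\text{where}\quad \tau=\frac SM+\frac N{\beta_\dn}+\sqrt{\frac{NS}{M\beta_\up}} .
\]
It is attained either by a single worker or by \eqref{eq:mv} with the coordinates divided among the voters.
\end{corollary}

When $\beta_\up\ge\beta_\dn$, the square root is at most the sum of the other two terms, and $N/\beta_\dn$ steps suffice to upload a full sign vector. Sending fewer than $N$ signs per worker is thus useful only when the uplink is the slower direction.

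\subsection{Euclidean Geometry and General Noise}

These conclusions do not depend on the $\ell_1$ criterion or on symmetric noise. In the \emph{Euclidean problem}, $f$ satisfies Assumption~\ref{ass:1} and has a $\Lambda$-Lipschitz gradient, the noise has mean zero and $\E\|\xi\|^2\le\sigma^2$, and the goal is $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1/2$. We define $K$ and $S$ by the same formulas.

\begin{theorem}[Euclidean problem]\label{thm:euclid}
Assume \eqref{eq:dim}. Theorem~\ref{thm:lower} holds for the Euclidean problem, with noise $\mathcal N(0,(\sigma^2/N)I)$. With honest workers, so does the value $\Theta(sNK)$ in Corollary~\ref{cor:price}. If $\beta_\up\ge\ln\ln(MK(1+S))$, so does the training time in Corollary~\ref{cor:time}.
\end{theorem}

Here the upper bounds are attained by a weighted vote, in which each worker sends signs of random projections together with one coarse weight.

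\section{Conclusion}

We have determined the trade-off between time and communication in high-dimensional data-parallel nonconvex optimization. Up to constants, the required number of bits is the product of the dimension, the iteration complexity and the speedup, and signSGD-MV pays this price.

The result is a worst-case statement, and it leaves room for better compression on structured objectives. It does not cover convex objectives, dimensions below \eqref{eq:dim}, or variance reduction that evaluates one sample at two points. Our upper bound also does not treat a constant fraction of arbitrary adversaries.

\section*{Impact Statements}

This work is theoretical. It shows that savings beyond one-bit methods must come from assumptions other than smoothness and bounded variance, which may help to direct the design of distributed training systems.

\appendix

\section{Proof of Lemma~\ref{lem:F}}

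\begin{proof}
(i) The functions $h$, $\chi$ and $\psi(\|\cdot\|)$ have gradients and Hessians bounded independently of the dimension. Since $h$ is $1$-Lipschitz, $-4\le g(y,u)\le0$ for $\|u\|\le2$. Hence $-12\le Q_j\le0$, and $Q_j$ has a bounded gradient and Hessian.

Each entry of $\mathbf y=(y_1,\dots,y_k)$ depends on its own block. For a direction $e=(e_1,\dots,e_k)$, this gives
\[
\|D\mathbf y[e]\|^2\le C\sum_j\|e_j\|^2,\qquad \|D^2\mathbf y[e,e]\|\le C\sum_j\|e_j\|^2 .
\]
By the chain rule, the gradient and Hessian of $\phi_j$ are bounded by an absolute constant.

On the closed support of $\phi_j$, we have $y_j\le1/4$, and $y_i\ge3/4$ for all $i<j$. These supports are therefore disjoint. So the gradient and Hessian of $\sum_j\phi_jQ_j$ are bounded by an absolute constant $C_1$, which does not depend on $A$. Set $A=C_1+2$. The remaining terms of $F$ have a bounded block-diagonal Hessian, which proves smoothness. The bound on $F(0)-\inf F$ follows from $h\ge h(0)$, $\psi\in[-1,0]$ and $\sum_j\phi_jQ_j\in[-12,0]$.

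(ii) If $\|x_i-v_i\|\in[1/8,1/4]$ for some $i$, then $\|\nabla_{x_i}F\|\ge A-1-C_1=1$. Otherwise, every $y_i$ is identically $0$ or identically $1$ near $z$. Let $j$ be the first index with $\|x_j-v_j\|>1/4$, which exists by hypothesis. Near $z$, we have $\phi_j=1$ and $\phi_i=0$ for $i\ne j$. Up to terms that do not involve $w,w',x_j$,
\begin{align*}
F={}&h(w-u_j)+h(w')+h(x_j)+A\psi(\|x_j-v_j\|)\\
&+\chi(w-u_j)\big[g(w',u_j')+\chi(w'-u_j')g(x_j,v_j)\big].
\end{align*}
The radial derivative of $h$ exceeds $1/10$ at every radius of at least $1/8$. There are three cases.
\begin{itemize}
\item If $\|w-u_j\|\ge1/8$, move $w$ radially away from $u_j$. The bracket is nonpositive and $\chi$ is nonincreasing, so the derivative is at least $1/10$.
\item If $\|w-u_j\|<1/8$ and $\|w'-u_j'\|\ge1/8$, then $F$ depends on $w'$ through $h(w'-u_j')+\chi(w'-u_j')g(x_j,v_j)$. The same argument applies to $w'$.
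\item If both distances are below $1/8$, then $F$ depends on $x_j$ through $h(x_j-v_j)+A\psi(\|x_j-v_j\|)$. Its radial derivative is at least $1/10$. \qedhere
\end{itemize}
\end{proof}

\section{Two Decoding Lemmas}\label{app:dec}

In this appendix, $u\sim\mathcal N(0,I_d/d)$ is an unknown key. A query $z$ is answered by $\mu(z,u)+\nu\xi$, where $\xi$ is a fresh standard Gaussian vector and $\mu(z,\cdot)$ is continuously differentiable and $\ell$-Lipschitz. We put
\[
\lambda=\frac{\ell^2}{\nu^2d}.
\]
A point \emph{hits} $u$ if it lies within distance $1/4$ of $u$. We use the standard estimate $\Prob[\|u\|\notin[0.9,2]]\le2e^{-cd}$.

\begin{lemma}[Few samples]\label{lem:few}
Suppose an adaptive algorithm receives answers to at most $q$ queries for which $\mu(z,\cdot)$ is nonconstant, where $q\lambda\le1/10$, and lists at most $Q$ points. Then
\[
\Prob\big[\|u\|\le2\text{ and a listed point hits }u\big]\le\sqrt Q\,e^{-d/4}.
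\]
\end{lemma}

\begin{proof}
Let $\Prob_0$ be the law in which $u$ has the same prior but the answers are $\mu(z,0)+\nu\xi$. Under $\Prob_0$, the list is independent of $u$. For fixed $w$ and $t=15d/2$,
\[
\Prob[\|u-w\|\le1/4]\le e^{t/16}\,\E e^{-t\|u-w\|^2}\le e^{t/16}(1+2t/d)^{-d/2}\le e^{-0.9d}.
\]
So the event has $\Prob_0$-probability at most $Qe^{-0.9d}$.

Let $e_i=(\mu(z_i,u)-\mu(z_i,0))/\nu$ for the $i$th query. Under $\Prob_0$, the likelihood ratio $Z=d\Prob/d\Prob_0$ satisfies
\[
Z^2=\exp\Big(\sum_i\big(2\ip{e_i}{\xi_i}-2\|e_i\|^2\big)\Big)\exp\Big(\sum_i\|e_i\|^2\Big).
\]
Given $u$, the first factor has mean one. If $\|u\|\le2$, the second is at most $e^{4q\lambda d}\le e^{0.4d}$. The Cauchy--Schwarz inequality gives the bound $(Qe^{-0.9d}e^{0.4d})^{1/2}$.
\end{proof}

\begin{lemma}[Few uplink bits]\label{lem:up}
There are absolute constants $c_2\in(0,1/10]$ and $C$ with the following property. Suppose a protocol runs for $n$ steps, the server reads at most $b$ bits, and each worker forms at most $n$ guesses from its own view. Let $\rho=n\lambda$. If $\rho\le c_2$, $\rho b\le c_2d$ and $d\ge C\ln(2Mn)$, then the probability $P$ that some guess hits $u$ is at most $1/10$. The downlink is unrestricted.
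\end{lemma}

\begin{proof}
Fix the shared seed, and write $\theta=\sqrt d\,u\sim\mathcal N(0,I_d)$.

\smallskip\noindent{\bf Step 1: selecting one guess.}
Let $\eta=1/100$ and $Y=\eta\theta+\xi_0$, where $\xi_0\sim\mathcal N(0,I_d)$ is independent of everything else. The protocol does not see $Y$. Discard zero guesses and normalize the others. Say that a normalized guess $e$ \emph{passes} if $\ip eY\ge\eta\sqrt d/2$. Let $J$ be the first worker with a passing guess, and let $\hat e$ be its first passing guess. If there is none, put $J=0$ and $\hat e=0$.

Let $\mathcal G$ be the event that $\|u\|\ge0.9$ and that $|\ip e{\xi_0}|\le\eta\sqrt d/4$ for all normalized guesses. Its complement has probability
\[
\delta_0\le2e^{-cd}+2Mn\,e^{-\eta^2d/32}.
\]
On $\mathcal G$, the normalization $e$ of a guess that hits $u$ satisfies $\ip eu\ge\sqrt{0.81-1/16}>3/4$, so it passes. Also on $\mathcal G$, every passing guess satisfies $\ip e\theta\ge\sqrt d/4$. Applying Cauchy--Schwarz outside $\mathcal G$, we obtain
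\begin{equation}\label{eq:corr}
\E\ip{\hat e}\theta\ge\tfrac14\sqrt d\,(P-\delta_0)-\sqrt{d\delta_0}.
\end{equation}

\smallskip\noindent{\bf Step 2: integration by parts.}
Let $z_{m,t}$ and $\xi_{m,t}$ be the query and the noise of worker $m$ in step $t$. Define
\[
W_m=\sum_{t=1}^nD_{m,t}^\top\xi_{m,t},\qquad D_{m,t}=\frac{\partial_u\mu(z_{m,t},u)}{\nu\sqrt d},\qquad \|D_{m,t}\|^2\le\lambda .
\]
Each query is a function of earlier answers. Hence the joint density of $\theta$, the answers and $Y$ is a product of Gaussian densities, and its logarithmic gradient in $\theta$ is $-\theta+\sum_mW_m+\eta\xi_0$. The gradient of the density is integrable, and its integral over $\theta$ is zero. Since $\hat e$ is a function of the answers and $Y$ with $\|\hat e\|\le1$,
\begin{equation}\label{eq:ibp}
\E\ip{\hat e}\theta=\E\Big\langle\hat e,\sum_mW_m+\eta\xi_0\Big\rangle\le\E\Big\langle\hat e,\sum_mW_m\Big\rangle+\eta\sqrt d .
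\end{equation}

In Steps 3 and 4 we condition on $(\theta,Y)$. The terms $D_{m,t}^\top\xi_{m,t}$, ordered by step and then by worker, are conditionally Gaussian martingale differences. Therefore, for $m\ne l$, unit vectors $e$ and real $a$,
\begin{equation}\label{eq:subg}
\E\ip{W_m}{W_l}=0,\qquad \E\exp(a\ip e{W_m})\le\exp(a^2\rho/2).
\end{equation}

\smallskip\noindent{\bf Step 3: the transcript.}
Let $\Pi$ consist of $J$ and the string read by the server. It takes at most $2^b(M+1)$ values. A value $\pi$ determines all offers and all reading decisions of the server. Run worker $m$ alone against these fixed offers. Let $\mathcal A_m(\pi)$ be the event that, in this run,
\begin{itemize}
\item it offers the bits that $\pi$ records from it;
\item it has a passing guess if $m=J$, and has none if $m<J$ or $J=0$.
\end{itemize}
This event depends only on the noise of worker $m$. Induction over the slots gives $\{\Pi=\pi\}=\bigcap_m\mathcal A_m(\pi)$. Thus $\Prob[\Pi=\pi]=\prod_mp_m(\pi)$ with $p_m(\pi)=\Prob[\mathcal A_m(\pi)]$, and the runs of the workers are independent given $\Pi$.

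Put $\bar W_m=\E[W_m\mid\Pi]$. The exponential bound in \eqref{eq:subg} also holds in the run of worker $m$ alone. Conditioning that run on $\mathcal A_m(\pi)$ and applying Jensen's inequality gives
\[
a\ip e{\bar W_m(\pi)}\le a^2\rho/2+\ln(1/p_m(\pi)).
\]
Optimizing over $a$ and $e$ yields $\|\bar W_m(\pi)\|^2\le2\rho\ln(1/p_m(\pi))$. By conditional independence, $\E\ip{\bar W_m}{\bar W_l}=\E\ip{W_m}{W_l}=0$ for $m\ne l$. Hence
\begin{equation}\label{eq:fisher}
\E\Big\|\sum_m\bar W_m\Big\|^2=\sum_m\E\|\bar W_m\|^2\le2\rho\,H(\Pi)\le2\rho\big(b+\ln(M+1)\big),
\end{equation}
where $H$ denotes entropy in nats.

\smallskip\noindent{\bf Step 4: the selected worker.}
Given $\Pi$, the vector $\hat e$ depends only on the noise of worker $J$. It is therefore uncorrelated with $W_m-\bar W_m$ for every $m\ne J$. With $W_0=\bar W_0=0$, we get
\[
\E\Big\langle\hat e,\sum_mW_m\Big\rangle=\E\Big\langle\hat e,\sum_m\bar W_m\Big\rangle+\E\ip{\hat e}{W_J-\bar W_J}\le\E\Big\|\sum_m\bar W_m\Big\|+2\,\E\max_m\|W_m\| .
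\]
The unit sphere has a $1/2$-net with at most $5^d$ points, so \eqref{eq:subg} gives $\E\max_m\|W_m\|\le2\sqrt{2\rho(d\ln5+\ln M)}$. Together with \eqref{eq:fisher}, this bounds the right side by $C\sqrt{\rho(b+d)}$.

We now remove the conditioning and combine this bound with \eqref{eq:corr} and \eqref{eq:ibp}:
\[
P\le\delta_0+4\sqrt{\delta_0}+4\eta+C\sqrt{\rho(b+d)/d}.
\]
This is at most $1/10$ when $c_2$ is small and $d/\ln(2Mn)$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $T\le K(1+S)$, since otherwise there is nothing to prove.

\subsection{Scaling}

By the theorem of \citet{kashin}, $\R^N$ has a subspace of dimension $\lfloor N/2\rfloor$ on which $\|y\|_1\ge c_1\sqrt N\|y\|$, where $c_1>0$ is absolute. For a small absolute constant $c_3\le1$, set
\[
k=\lfloor c_3K\rfloor,\qquad d=\lfloor N/8\rfloor,\qquad p=\lfloor N/(4k)\rfloor .
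\]
Then $k\ge5$ by \eqref{eq:dim}, and $2d+kp\le N/2$. Let the matrix $E$ have $2d+kp$ orthonormal columns in Kashin's subspace. Define
\[
f(x)=a\kappa\,F(E^\top x/\kappa),\qquad a=\frac{20\varepsilon}{c_1\sqrt N},\qquad \kappa=\frac{a\ell N}{\Lambda}.
\]
Suppose that all secrets have norm at most $2$. By Lemma~\ref{lem:F}, $\|\nabla^2f\|\le\Lambda/N$. Also $f(0)-\inf f\le Ck\varepsilon^2/\Lambda$, which is at most $\Delta$ for small $c_3$. Since $\nabla f=aE\nabla F$, the bound $\|\nabla F\|\ge1/10$ implies $\|\nabla f\|_1\ge2\varepsilon$. A successful output must therefore have $\|x_k-v_k\|\le1/2$ in the coordinates of $F$.

Take the noise $\mathcal N(0,(\sigma/N)^2I)$. Its component orthogonal to the range of $E$ can be generated from the seed. We may thus assume that the protocol queries $F$ and receives $\nabla F(z)+\nu\xi$, with $\nu=\sigma/(Na)$. Then
\begin{equation}\label{eq:lambda}
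\lambda=\frac{\ell^2}{\nu^2d}\le\frac CS .
\end{equation}

Let $\mathcal C$ be a maximal subset of the ball of radius $2$ in $\R^p$ with pairwise distances greater than $1$. Comparing volumes gives $|\mathcal C|\ge2^p$. We draw all secrets independently, the markers uniformly from $\mathcal C$ and the keys from $\mathcal N(0,I_d/d)$. By \eqref{eq:dim}, all keys have norm at most $2$ with probability at least $0.95$. Consequently,
\begin{equation}\label{eq:succ}
\Prob\big[\text{the output has }\|x_k-v_k\|\le1/2\big]\ge0.475 .
\end{equation}

\subsection{The staged execution}

Let $F_j$ be obtained from $F$ by replacing $y_i$ and $\psi(\|x_i-v_i\|)$ with $0$ for all $i\ge j$. Then $\nabla F_j=\nabla F$ at every point with $\|x_i-v_i\|>1/2$ for all $i\ge j$. The replacement makes $\phi_i$ vanish for $i>j$. Hence $F_j=H_j+\bar\phi_jQ_j$, where the functions $H_j$ and $\bar\phi_j$ involve only the secrets of stages before $j$.

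Say that a query hits $u_j$ if its register $w$ does, and that it hits $u_j'$ if its register $w'$ does. Put
\[
G_j=H_j+\bar\phi_j\,g(w,u_j),\qquad G_j'=G_j+\bar\phi_j\,\chi(w-u_j)\,g(w',u_j').
\]
We have the following two properties.
\begin{enumerate}
\item[(P1)] If a query does not hit $u_j$, then $\nabla F_j=\nabla G_j'=\nabla G_j$ there. The map $u_j\mapsto\nabla G_j(z)$ is smooth and $\ell$-Lipschitz for every $z$.
\item[(P2)] If a query does not hit both keys, then $\nabla F_j=\nabla G_j'$ there. The map $u_j'\mapsto\nabla G_j'(z)$ is smooth and $\ell$-Lipschitz for every $z$.
\end{enumerate}
The Lipschitz bounds hold because $g(y,u)$ and $\nabla_yg(y,u)$ are $1$-Lipschitz in $u$, while the cutoffs and their gradients are bounded. We take the absolute constant $\ell$ large enough to cover them.

The \emph{staged execution} starts in stage $1$. During stage $j$, queries are answered with $\nabla F_j$ plus noise. The stage ends with the first step in which some query hits both $u_j$ and $u_j'$. After stage $k$, the answers use $\nabla F$. We run the staged and the real executions with the same secrets, seed and noise.

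Fix $i$ and all randomness except $v_i$. By (P2), the queries made in stages $1,\dots,i$ do not depend on $v_i$. Neither does the output, if stage $i$ is unfinished at time $T$. A point lies within $1/2$ of at most one element of $\mathcal C$. So one of these points has $\|x_i-v_i\|\le1/2$ with probability at most $(MT+1)2^{-p}$. By \eqref{eq:dim}, the sum over $i$ is at most $0.05$.

Outside these events the two executions coincide, and the output can have $\|x_k-v_k\|\le1/2$ only if stage $k$ has ended. From \eqref{eq:succ},
\begin{equation}\label{eq:finish}
\Prob[\text{the staged execution finishes all $k$ stages}]>0.4 .
\end{equation}
In particular, $T\ge k\ge cK$.

\subsection{The cost of one stage}

Call a worker \emph{heavy} in a stage if it reads more than $d/8$ bits during that stage.

\begin{lemma}\label{lem:stage}
Let $1\le n\le T$ and $n\lambda\le c_2$. Let $b,q\ge0$ be integers with $bn\lambda\le c_2d$ and $qn\lambda\le1/10$. For every $j$, each of the following events has probability at most $1/10$:
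\begin{enumerate}
\item[(a)] stage $j$ ends within $n$ steps of its start, and the server reads at most $b$ bits in it;
\item[(b)] stage $j$ ends within $n$ steps of its start, and at most $q$ workers are heavy in it.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the seed, the secrets of the earlier stages and the whole execution before stage $j$. The keys $u_j,u_j'$ and the future noise keep their independent prior laws. If fewer than $n$ steps remain, append dummy steps.

(a) Condition also on $u_j$. Run the protocol for $n$ steps with the oracle $\nabla G_j'$, and let the server substitute zeros for all reads after the first $b$. Take the registers $w'$ of the queries as guesses. On event (a), property (P2) shows that this run makes the same queries as the staged execution through the last step of the stage. So some guess hits $u_j'$. Lemma~\ref{lem:up} applies by \eqref{eq:dim}, and it bounds the probability by $1/10$.

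(b) For each worker $m$ and each string $\omega\in\{0,1\}^{\lfloor d/8\rfloor}$, run worker $m$ alone for $n$ steps with its own noise and the oracle $\nabla G_j$. Supply its reads from $\omega$, followed by zeros. By Lemma~\ref{lem:few} and a union bound, the probability that one of these runs hits $u_j$ is at most
\[
M\,2^{d/8}\sqrt n\,e^{-d/4}+2e^{-cd}\le1/20 .
\]
By (P1), a worker that is not heavy follows one of these runs up to and including its first query that hits $u_j$. Hence, outside an event of probability $1/20$, event (b) implies that only heavy workers hit $u_j$. In that case, at most $qn$ queries of the stage hit $u_j$.

Now condition on $u_j$, and regard the whole system as one algorithm with unknown key $u_j'$ and oracle $\nabla G_j'$. Run it for $n$ steps, but stop it before answering more than $qn$ queries that hit $u_j$. By (P1), the mean of any other answer does not depend on $u_j'$. List the registers $w'$ of all its queries. In the case just described, (P2) shows that the list contains a point that hits $u_j'$. By Lemma~\ref{lem:few}, this has probability at most $\sqrt{Mn}\,e^{-d/4}+2e^{-cd}\le1/20$.
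\end{proof}

\subsection{Summing over the stages}

Let $n=\lceil4T/k\rceil$, so that $n\le5T/k\le T$. If $T<cKS$ for a small enough $c$, then $n\lambda\le c_2$ by \eqref{eq:lambda}.

Fix one of the two events of Lemma~\ref{lem:stage}, with an admissible $b$ or $q$. The expected number of stages in which it occurs is at most $k/10$. So it occurs in at least $k/2$ stages with probability at most $1/5$. By \eqref{eq:finish}, finishing all stages cannot imply that it occurs in at least $k/2$ of them.

If all stages finish, fewer than $k/4$ of them last more than $n$ steps. Likewise, fewer than $k/4$ use more than $4B_\up/k$ uplink bits, and fewer than $k/4$ use more than $4B_\dn/k$ downlink bits. We draw four conclusions.
\begin{itemize}
\item Event (b) with $q=M$ occurs in at least $3k/4$ stages. So this $q$ is not admissible, and $Mn\lambda>1/10$.
\item Event (a) with $b=\lfloor4B_\up/k\rfloor$ occurs in at least $k/2$ stages. So $4B_\up n\lambda>c_2dk$.
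\item Event (b) with $q=\lfloor32B_\dn/(kd)\rfloor$ occurs in at least $k/2$ stages. So $320B_\dn n\lambda>dk$.
\item If $n\beta_\dn\le d/8$, no worker is heavy in a stage of at most $n$ steps. Event (b) with the admissible value $q=0$ would then occur in at least $3k/4$ stages. So $n\beta_\dn>d/8$.
\end{itemize}
Substituting $n\le5T/k$, $\lambda\le C/S$, $k\ge cK$ and $d\ge cN$ gives \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:mv}}

\begin{proof}
Fix an iteration and a coordinate $i$, and condition on the past. Write $\bar g=\nabla_if(x^t)$, $U=\sign(\bar g)$ and $s_i=\sigma_i/\sqrt n$. Let $\hat U$ be the decoded sign. We claim that
\begin{equation}\label{eq:coord}
\E[\bar g\hat U]\ge\frac{|\bar g|}2-\frac{12s_i}{\gamma\sqrt V}.
\end{equation}
If $|\bar g|\le8s_i/(\gamma\sqrt V)$, this follows from $\bar g\hat U\ge-|\bar g|$. Assume the contrary.

A sum of independent symmetric unimodal variables is symmetric and unimodal \citep{wintner}. For the averaged noise $\bar\xi$, the function $y\mapsto\Prob[|\bar\xi|<y]$ is therefore concave on $(0,\infty)$. If $s_i>0$, Chebyshev's inequality shows that its value at $2s_i$ is at least $3/4$. If $s_i=0$, it is identically $1$. By symmetry, a vote $Y$ before the attack satisfies
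\[
\E[UY]\ge\Prob[|\bar\xi|<|\bar g|]\ge\frac34\min\Big\{1,\frac{|\bar g|}{2s_i}\Big\}\ge\frac3{\gamma\sqrt V}.
\]
The expectation on the left is the same for all voters, and the attack multiplies it by $1-2r$ for the compromised ones. After the random flips, $U\sum_mY_{m,i}^t$ is thus a sum of $V$ independent signs with mean at least $3\sqrt V$. By Hoeffding's inequality, it exceeds $\sqrt V$ with probability at least $1-e^{-2}>3/4$. In that case $\hat U=U$, even after $\sqrt V/2$ further changes. This proves \eqref{eq:coord}.

Summing \eqref{eq:coord} over the coordinates and using Assumption~\ref{ass:2}, we get
\[
\E[f(x^{t+1})-f(x^t)]\le-\frac\delta2\,\E\|\nabla f(x^t)\|_1+\frac{12\delta\sigma}{\gamma\sqrt{Vn}}+\frac{\delta^2\Lambda}2 .
\]
It remains to sum over $t$, divide by $\delta R/2$ and substitute $\delta$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:price} and~\ref{cor:time}}\label{app:cor}

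By Theorem~\ref{thm:mv} and Markov's inequality, signSGD-MV solves the problem when
\begin{equation}\label{eq:enough}
R=\lceil128K\rceil,\qquad \gamma\sqrt V\ge4,\qquad \gamma^2Vn\ge96^2S .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For $s\ge C$, we have $T\le KS/s<cKS$. Then \eqref{eq:main} gives $B_\up,B_\dn\ge csNK$.

For the upper bound, take $V=\lceil C's\rceil$ workers, with $C'$ a large absolute constant, and $n=\lceil96^2S/V\rceil$. The upper limit on $s$ ensures $V\le\min\{M,S\}$. The time is $Rn=O(KS/V)$, which is at most $KS/s$ for large $C'$. The traffic is $RVN=O(sNK)$ in each direction. Under an attack, take $V=M$ and $n=\lceil96^2S/(\gamma^2M)\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We always have $T\ge cK$. If $T<cKS$, combine \eqref{eq:main} with $B_\up\le MT\beta_\up$. This bounds $T/K$ from below by a constant times each of the three terms of $\tau$, which proves the lower bound.

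A single worker can follow its own signs. A wrong sign requires $|\bar\xi|\ge|\bar g|$, so $\E[\bar g\hat U]\ge|\bar g|-2\sigma_i/\sqrt n$. Using this in place of \eqref{eq:coord} gives time $O(K(1+S))$ without communication. This settles the upper bound when $\tau\ge S/16$.

Now let $\tau<S/16$. Then $M>16$ and $N/(M\beta_\up)<S$, and therefore
\[
\frac N{M\beta_\up}\le\sqrt{\frac{NS}{M\beta_\up}}\le\tau .
\]
Set $n=\lceil C(1+\tau)\rceil$, $b=\min\{N,n\beta_\up\}$ and $V=\lfloor Mb/N\rfloor$. Write the list $1,\dots,N$ a total of $V$ times, and cut the result into consecutive pieces of length at most $b$, one for each worker. Every coordinate then has $V$ distinct voters.

If $b=N$, then $V=M$ and $Vn\ge CS$. Otherwise $Mb/N\ge C$, and $Vn\ge Mn^2\beta_\up/(2N)\ge C^2S/2$. In both cases, \eqref{eq:enough} holds with $\gamma=1$ for large $C$. Sampling, uploading and downloading each take at most $n$ steps per iteration. The total time is at most $3Rn=O(K(1+\tau))$.
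\end{proof}

\section{Proof of Theorem~\ref{thm:euclid}}

\begin{proof}
{\bf Lower bounds.} Apply Appendix~\ref{app:lower} with $(N\Lambda,\sqrt N\sigma,\sqrt N\varepsilon)$ in place of $(\Lambda,\sigma,\varepsilon)$. This leaves $K$ and $S$ unchanged. The instances have $\|\nabla^2f\|\le\Lambda$ and noise $\mathcal N(0,(\sigma^2/N)I)$. Since $\|\nabla f\|\le\varepsilon$ implies $\|\nabla f\|_1\le\sqrt N\varepsilon$, all the lower bounds carry over.

\smallskip\noindent{\bf A sign quantizer.} We use the linear estimator of one-bit compressed sensing \citep{pv13}. Given $y\in\R^N$, round $\|y\|$ at random and without bias to an adjacent point $\omega$ of the grid $\{0,\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Then $\E\omega^2\le2\|y\|^2+\varepsilon^2$. For $b\le N$, take fresh standard Gaussian vectors $a_1,\dots,a_b$ from the seed, and set
\[
\mathcal Q_b(y)=\sqrt{\frac\pi2}\,\frac\omega b\sum_{i=1}^b\sign(\ip{a_i}y)\,a_i .
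\]
This vector is described by $b$ signs and the weight $\omega$. For $y\ne0$, we have $\E[\sign(\ip{a_i}y)a_i]=\sqrt{2/\pi}\,y/\|y\|$. Hence
\[
\E\mathcal Q_b(y)=y,\qquad \E\|\mathcal Q_b(y)\|^2\le\Big(1+\frac{\pi N}{2b}\Big)\E\omega^2\le\frac{6N}b\big(\|y\|^2+\varepsilon^2\big).
\]

\smallskip\noindent{\bf The protocol.} Let $V$ workers use batches of size $n$, where
\begin{equation}\label{eq:eu}
Vb\ge N\max\{1,S/n\}.
\end{equation}
The server forms $y^t=V^{-1}\sum_m\mathcal Q_b(g_m^t)$ and sends $\mathcal Q_N(y^t)$. The workers set $x^{t+1}=x^t-\mathcal Q_N(y^t)/(1000\Lambda)$. Given $x^t$, the direction is unbiased. By \eqref{eq:eu},
\[
\E\|y^t\|^2\le7\|\nabla f(x^t)\|^2+12\varepsilon^2,\qquad \E\|\mathcal Q_N(y^t)\|^2\le42\|\nabla f(x^t)\|^2+78\varepsilon^2 .
\]
Smoothness and summation over $R=\lceil10^5K\rceil$ iterations give
\[
\frac{0.979}{R}\sum_{t=1}^R\E\|\nabla f(x^t)\|^2\le\frac{1000\Lambda\Delta}{R}+0.039\,\varepsilon^2\le0.049\,\varepsilon^2 .
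\]
So a uniformly chosen iterate fails with probability at most $0.06$.

The squared norms of all inputs to the quantizers have expected sum at most $20RM(1+S)\varepsilon^2$. With probability at least $0.9$, only the first $O(\ln(MK(1+S)))$ grid points are therefore used. We encode a weight in $O(\ln\ln(MK(1+S)))$ bits and send zero on overflow. The success probability remains above $1/2$.

\smallskip\noindent{\bf Parameters.} For the price of speedup, take $b=N$, $V=\lceil C's\rceil$ and $n=\lceil S/V\rceil$. By \eqref{eq:dim}, a weight takes $O(N)$ bits. The time is at most $KS/s$ and the traffic is $O(sNK)$.

For the training time, suppose first that $\tau\ge S/16$. Then one worker suffices, since SGD solves the Euclidean problem with $O(K(1+S))$ queries \citep{gl13}. Otherwise, take $V=M$ and choose $n$ and $b$ as in Appendix~\ref{app:cor}. The inequalities there give \eqref{eq:eu}. By the assumption on $\beta_\up$, uploading a weight takes $O(1)$ steps, so an iteration takes $O(1+\tau)$ steps.
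\end{proof}

\end{document}
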